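# When feature learning loses: Sample scaling laws of quadratic networks under anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feature learning is widely expected to improve on the scaling laws of kernel methods. We test this for two-layer quadratic networks with noisy labels and Gaussian inputs whose covariance has a summable power-law spectrum, and find the opposite. First, we determine the risk of the wide network trained with weight decay, up to $N^{o(1)}$ factors in the sample size $N$. The formula holds for every bounded teacher, with no alignment between teacher and covariance. Second, we prove that for every such teacher the tuned scaling exponent is at most that of the neural tangent kernel (NTK). In the aligned power-law model of Erdogdu, Tong, Vural and Yu we compute the exponent exactly, and it is strictly smaller. Third, we show that tuning online stochastic gradient descent (SGD) does not close the gap. For every width, every initialization of at most unit scale and all standard learning rate schedules, its worst-case risk is polynomially above the minimax rate. The NTK attains that rate outside its saturation regime.

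## 1 Introduction

On isotropic data, networks that learn features need polynomially fewer samples than their tangent kernels [GMMM19, WLLM19], and their scaling laws are known in several solvable models [RNWL25, BEVW25, DXG+25]. Real data have decaying spectra, and these help kernels too. Whether the advantage survives is a basic question for the theory of scaling laws.

Erdogdu, Tong, Vural and Yu [ETVY26] introduced a model in which to ask it:

$$y=x^\top Tx-\operatorname{tr}(\Sigma T)+\varepsilon,\qquad x\sim\mathcal N(0,\Sigma).\tag{1.1}$$

They take $T$ and $\Sigma$ to commute, with eigenvalues of order $i^{-\alpha}$ and $i^{-\beta}$. Put $\gamma=\alpha+\beta$. They show that the risk of online SGD with step $\eta$ decays as $(\eta N)^{-(2\gamma-1)/(\gamma+\beta)}$. For $\beta>1$ this exponent exceeds the sample exponent of the NTK, which they interpret as an advantage of feature learning.

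The first exponent, however, measures optimization time, and under label noise $\eta$ must shrink as $N$ grows. Their Remark 2 leaves the comparison of tuned methods open, and they also ask for the removal of alignment. This leads to two questions.

**Q1:** What is the sample scaling law of feature learning on power-law data, for a teacher in general position?

**Q2:** Once both are tuned, does feature learning or lazy training have the better exponent?

### 1.1 Our Contributions

We answer both questions for $\beta>1$, where the effective dimension is bounded.

1. Theorem 1 gives matching upper and lower bounds on the risk under weight decay, for every bounded teacher.
2. Theorem 3 shows that no bounded teacher gains in exponent over the NTK. Corollary 1 shows that every aligned power-law teacher strictly loses.
3. Theorem 2 gives a separate obstruction for online SGD. Gradient noise from one strong feature suppresses the weak features unless the learning rate is too small to learn them.

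| Method | Exponent $e$ in risk $N^{-e+o(1)}$ | Scope | Result |
|---|---|---|---|
| Any estimator | $e\le\frac{2\gamma-1}{2\gamma+1}$ | worst case | Theorem 4 |
| NTK ridge | $e\ge\min\{\frac{2\gamma-1}{2\gamma+1},\frac{2\beta}{2\beta+1}\}$ | every instance | Theorem 4 |
| Feature learning, weight decay | $e=\frac{2\gamma-1}{2\gamma+1+\alpha/\beta}$ | every power-law instance | Corollary 1 |
| Feature learning, online SGD | $e\le\frac{2\gamma-1}{2\gamma+\beta}$ | worst case | Theorem 2 |

*Table 1: Tuned sample exponents for aligned teachers, with $\alpha>0$ and $\beta>1$. Worst cases are over the class $\mathcal C(\alpha,\beta)$ of Section 2.1.*

For $\alpha<\beta+\frac12$, the NTK reaches the error of the best $k$-feature approximation with about $k^{2\gamma+1}$ samples. Weight decay needs $k^{\alpha/\beta}$ times as many. In the worst case, SGD needs at least $k^{\beta-1}$ times as many.

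### 1.2 Additional related works

**Weight decay.** For quadratic networks, weight decay is a nuclear-norm penalty. With isotropic inputs, its risk is characterized in [ETZK25], and scaling laws are derived in [DXG+25, GTX+26]. Using a heuristic extension of state evolution, [DXG+25] find that tuned weight decay has the Bayes-optimal rate. Our results show that optimality fails under anisotropy.

**Features versus kernels.** Anisotropy can narrow the gap between networks and kernels [GMMM20]. In the solvable model of [BAP25], feature learning leaves the time exponent of easy tasks unchanged. Closest in spirit is [PCVW22], which finds, through asymptotic arguments and experiments, that feature learning is worse than lazy training for smooth random targets on a sphere. We know of no earlier comparison that covers every bounded teacher. For kernels on power-law data see [CDV07, WL25, RWL26], and for rank-one population dynamics see [BLMI25].

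**Label noise.** Label noise in SGD is known to act as a regularizer [BGVV20, LWA22] and to collapse parts of a network [CKYG23]. Theorem 2 turns this mechanism into a sample complexity lower bound from random initialization.

**Comparison with [ETVY26].** Their SGD theorem holds for $\eta N\le\log^2d$, up to an additive error that vanishes with the dimension $d$. Our results do not contradict it. They show that its exponent is not a sample exponent, and that the comparison with the NTK reverses when samples are counted.

## 2 Background and Problem Setting

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $P_n$ for the projection onto the first $n$ coordinates. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability smaller than every power of $N$. We write $X\prec Y$ if, for every $\delta>0$, $|X|\le N^\delta Y$ w.o.p. Constants $c,C$ depend only on $\alpha,\beta,c_0$ and on parameters declared fixed. All estimates are uniform in the teacher and the regularization.

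### 2.1 Student-teacher Setting

**Teacher network.** We observe $N$ independent samples of (1.1), with $\varepsilon\sim\mathcal N(0,1)$ independent of $x$. We work in $\ell^2$, with $\Sigma=\operatorname{diag}(\sigma_i)$ and $\sigma_i$ nonincreasing. Let $T^*=\Sigma^{1/2}T\Sigma^{1/2}$.

**Assumption 1.** *For some $\beta>1$ and a small $c_0>0$, we have $c_0i^{-\beta}\le\sigma_i\le i^{-\beta}$, $\;0\preceq T\preceq I$ and $\|T^*\|\ge c_0$.*

The teacher may have infinite rank and need not commute with $\Sigma$. For $\alpha>0$ we also use two families of commuting pairs.

- The *aligned power-law model* consists of the instances of Assumption 1 in which $T$ commutes with $\Sigma$ and $c_0\Sigma^{\alpha/\beta}\preceq T\preceq\Sigma^{\alpha/\beta}$.
- The *source and capacity class* $\mathcal C(\alpha,\beta)$ consists of all commuting pairs with $0\le\sigma_i\le i^{-\beta}$ and $0\preceq T\preceq\Sigma^{\alpha/\beta}$.

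**Student network.** A student with weights $W=[w_1,\dots,w_m]$ computes $f_G(x)=x^\top Gx-\operatorname{tr}(\Sigma G)$, where $G=WW^\top$. Thus the bias is held at its centering value, as in the proofs of [ETVY26]. With $M=M(G)=\Sigma^{1/2}G\Sigma^{1/2}$, the excess risk and training loss are

$$\mathcal R(G)=\tfrac12\mathbb E(f_G-f_T)^2=\|M-T^*\|_F^2,\qquad \hat{\mathcal L}(G)=\frac1{2N}\sum_{\ell=1}^N\big(y_\ell-f_G(x_\ell)\big)^2.$$

## 3 Main Result: Sample scaling of feature learning

Training with weight decay minimizes $\hat{\mathcal L}(WW^\top)+2\lambda\|W\|_F^2$. For $m\ge N+1$, Carathéodory's theorem shows that every global minimizer gives a solution

$$\hat G_\lambda\in\arg\min_{G\succeq0}\ \hat{\mathcal L}(G)+2\lambda\operatorname{tr}G.$$

Our statements hold for all solutions of this convex problem.

### 3.1 Warm-up: The population problem

**Proposition 1.** *Under Assumption 1, the minimizer $G_\lambda$ of $\mathcal R(G)+2\lambda\operatorname{tr}G$ over $G\succeq0$ has risk*

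$$\mathcal B(\lambda)=\big\|T^*-(T^*-\lambda\Sigma^{-1})_+\big\|_F^2 .$$

*The function $\mathcal B$ is nondecreasing, $\mathcal B(\lambda)\ge\min(\lambda,c_0)^2$, and $\mathcal B(\lambda)+2\lambda\operatorname{tr}G_\lambda\le C\lambda^{1/2}$. In the aligned power-law model, $\mathcal B(\lambda)\asymp\lambda^{(2\gamma-1)/(\gamma+\beta)}$ for $\lambda\le1$.*

### 3.2 Finite samples and arbitrary teachers

Define

$$n_\lambda=\max\big\{1,\ \lambda^{-1/(2\beta)},\ (N\lambda^2)^{-1/(2\beta-1)}\big\}.$$

**Theorem 1.** *Under Assumption 1, for every $\lambda>0$,*

$$\min\Big\{1,\ \mathcal B(\lambda)+\frac{n_\lambda^2}{N}\Big\}\prec\mathcal R(\hat G_\lambda).$$

*If $n_\lambda^2\le N^{1-\delta_0}$ for a fixed $\delta_0>0$, then also $\mathcal R(\hat G_\lambda)\prec\mathcal B(\lambda)+n_\lambda^2/N$.*

**Remark 1.** The variance term does not depend on the teacher. The second branch of $n_\lambda$ arises because the strongest neuron fits noise on $\lambda^{-1/\beta}$ coordinates. The third counts spurious neurons. By a union bound, the theorem also covers any data-dependent choice of $\lambda$ from a grid of polynomial size.

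**Corollary 1.** *In the aligned power-law model, let*

$$e_{\rm wd}=\frac{2\gamma-1}{2\gamma+1+\alpha/\beta}=\frac{2\beta}{2\beta+1}\cdot\frac{2\gamma-1}{2\gamma}.$$

*Then $N^{-e_{\rm wd}}\prec\mathcal R(\hat G_\lambda)$ for every $\lambda$, and $\mathcal R(\hat G_\lambda)\prec N^{-e_{\rm wd}}$ for a suitable $\lambda$.*

### 3.3 Online SGD

Online SGD starts from i.i.d. $\mathcal N(0,\epsilon/m)$ weights and uses each sample once:

$$W_{s+1}=W_s+\eta_s\big(y_{s+1}-f_{G_s}(x_{s+1})\big)\,x_{s+1}x_{s+1}^\top W_s,\qquad 0\le s<N.\tag{SGD}$$

The steps $\eta_s\ge0$ are deterministic, and $\bar\eta=\max_s\eta_s$.

**Theorem 2.** *Let $\alpha>0$ and $\beta>1$. There is $C_0$ such that the following holds for large $N$. Take any width $m$, any $\epsilon\in(0,1]$, and any schedule satisfying one of these conditions:*

1. *$\bar\eta\le N^{-1/(2\gamma+\beta)}\log^{-C_0}N$;*
2. *$\bar\eta\le\log^{-C_0}N$ and $\frac1N\sum_s\eta_s\ge\bar\eta/\log^2N$.*

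*Then for some instance in $\mathcal C(\alpha,\beta)$, with probability at least $1/2$,*

$$\mathcal R(G_N)\ge N^{-\frac{2\gamma-1}{2\gamma+\beta}}\log^{-C_0}N.$$

**Remark 2.** Condition 1 allows any shape. Condition 2 covers constant, linear, cosine, step-decay and warmup-stable-decay schedules, at every peak below an inverse polylogarithm.

## 4 Lazy Regime

Lazy training is ridge regression on the centered tangent features $xx^\top-\Sigma$ [ETVY26, Appendix E]. Let $\hat G^{\rm lazy}_\kappa$ minimize $\hat{\mathcal L}(G)+\kappa\|G\|_F^2$ over symmetric $G$, and put

$$\mathcal B_{\rm lazy}(\kappa)=\sum_{i,j}\Big(\frac{\kappa}{\kappa+\sigma_i\sigma_j}\Big)^2(T^*_{ij})^2.$$

**Proposition 2.** *Suppose $\sigma_i\le i^{-\beta}$, $0\preceq T\preceq I$ and $N^{-\beta(1-\delta_0)}\le\kappa\le1$ for a fixed $\delta_0>0$. Then $\mathcal R(\hat G^{\rm lazy}_\kappa)\prec\mathcal B_{\rm lazy}(\kappa)+\kappa^{-1/\beta}/N$.*

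This bound is of a standard type [CDV07]. Its variance term is no larger than that of Theorem 1 at $\lambda=\kappa$, so it remains to compare the biases.

**Theorem 3.** *Fix any $(\Sigma,T)$ satisfying Assumption 1.*

1. *Fix $s,C_1>0$. If $\mathcal B(\lambda)\le C_1\lambda^s$ on $(0,1]$, then $\mathcal B_{\rm lazy}(\kappa)\le C\kappa^s\log^4(2/\kappa)$ on $(0,1]$.*
2. *Suppose some sequence $\lambda_N$ gives $\mathcal R(\hat G_{\lambda_N})\le N^{-e}$ with probability at least $1/2$ for all large $N$. Then for every $e'\in(0,e)$, some sequence $\kappa_N$ gives $\mathcal R(\hat G^{\rm lazy}_{\kappa_N})\prec N^{-e'}$.*

**Theorem 4.** *Let $e_{\rm lazy}=\min\{\frac{2\gamma-1}{2\gamma+1},\frac{2\beta}{2\beta+1}\}$. One choice of $\kappa$ gives $\mathcal R(\hat G^{\rm lazy}_\kappa)\prec N^{-e_{\rm lazy}}$ uniformly on $\mathcal C(\alpha,\beta)$. Conversely, every estimator has risk at least $cN^{-(2\gamma-1)/(2\gamma+1)}$, with probability at least $1/2$, on some aligned power-law instance.*

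The two expressions in Corollary 1 show that $e_{\rm wd}<e_{\rm lazy}$ for all $\alpha>0$ and $\beta>1$.

## 5 Overview of Proof Techniques

**Weight decay.** To retain feature $k$ of an aligned teacher, weight decay needs $\lambda\lesssim k^{-\gamma-\beta}$. The NTK needs only $\kappa\lesssim k^{-2\beta}$. The smaller penalty lets the strongest neuron overfit. For general teachers, we use the dual certificate of the population problem in place of a common eigenbasis. For the lower bound we compare objective values, in the spirit of [Cha14]: every network of too small a risk is beaten by an explicit overfitted one.

**Comparison of biases.** The optimality condition at $\lambda=\mu b$ controls how much a feature of strength $\mu$ can load on coordinates of variance $b$. Using it at all scales gives a source condition for the kernel.

**Online SGD.** We follow the Schur complement of $G$ with respect to one strong feature. A potential that combines its volumes with a weight norm grows at rate at most $O(\eta\sigma\tau)-c\eta^2\sigma$ per direction and step. Here $\sigma$ and $\tau$ are the input variance and the strength of the weak features. For every $\eta$ this is $O(\sigma\tau^2)$, so growth requires $N\gtrsim1/(\sigma\tau^2)$.

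## 6 Conclusion

In quadratic networks with bounded effective dimension, feature learning by weight decay never improves the sample exponent of a bounded teacher. It strictly lowers the exponent of aligned power-law teachers. Online SGD also misses the minimax exponent, for a different reason.

**Limitations and future work.** Theorem 2 is a worst-case bound for the last iterate, and its hard instances have two-level spectra. We do not prove a matching upper bound for SGD. Theorem 1 concerns global minimizers of wide networks. We do not treat unbounded teachers, noiseless labels, other activations or $\beta<1$.

## A Preliminaries for Proofs

Write $x=\Sigma^{1/2}z$ with $z$ standard Gaussian, and let $H=zz^\top-I$. Then $f_G(x)=\langle M,H\rangle$, and $\mathbb E\langle D,H\rangle^2=2\|D\|_F^2$ for symmetric $D$. We use Gaussian hypercontractivity throughout: a Gaussian polynomial $Y$ of bounded degree satisfies $\|Y\|_{L^p}\le C_p\mathbb E|Y|$, and hence $Y\prec\mathbb E|Y|$.

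For a fixed symmetric $\Delta$ with $\|\Delta\|_F\le C$, let $\xi_\ell=\varepsilon_\ell+\langle\Delta,H_\ell\rangle$ and

$$\mathsf N=\frac1N\sum_\ell\xi_\ell H_\ell-2\Delta,\qquad\|D\|_N^2=\frac1{2N}\sum_\ell\langle D,H_\ell\rangle^2.$$

The matrix $\mathsf N$ is centered. We write $\mathsf N_0$ for the case $\Delta=0$.

**Lemma 1.**

*(a) For fixed symmetric $D$, $\operatorname{Var}\langle\mathsf N,D\rangle\asymp\|D\|_F^2/N$.*

*(b) Let $D_1,\dots,D_q$ be fixed and symmetric, with Gram matrix $\asymp I$ and $N^\delta\le q\le N$ for a fixed $\delta>0$. Then $\sum_j\langle\mathsf N,D_j\rangle^2\asymp q/N$ w.o.p.*

*(c) Let $n\le N$, and let $\Theta\succeq0$ be fixed, with $j$-th eigenvalue at most $C\min\{1,(n/j)^{\beta/2}\}$. Then $\|\Theta\mathsf N\Theta\|\prec\sqrt{n/N}$. The same holds for $\frac1N\sum_\ell\xi_\ell H_\ell$ with deterministic $|\xi_\ell|\le1$.*

*Proof.* In (a), the label noise gives the lower bound and hypercontractivity gives the upper bound.

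The sum in (b) is $\|\frac1N\sum Y_\ell\|^2$ for i.i.d. centered vectors $Y_\ell$ with covariance $\asymp I_q$. Its mean is of order $q/N$. Its variance is at most $N^{-3}\mathbb E\|Y\|^4+2N^{-2}\|\operatorname{Cov}Y\|_F^2\le Cq/N^2$. Now apply hypercontractivity.

In (c), eigendirections of index above $N^C$ contribute a negligible Frobenius norm, by (a). The remaining summands have norm $\prec\operatorname{tr}\Theta^2\le Cn$ and matrix variance at most $Cn$. After truncation, the matrix Bernstein inequality [Tro15] gives a bound $\prec\sqrt{n/N}+n/N$. □

The next lemma is a standard localization argument; compare [Men15].

**Lemma 2.** *Let $\Psi(D)=\|D\|_N^2+Z(D)-\langle\mathsf N,D\rangle$ on a convex set containing $0$, where $Z\ge0$ is a deterministic convex polynomial with $Z(0)=0$. Let $r\le1$ and $\mathcal K=\{\|D\|_F^2+Z(D)\le r^2\}$. Suppose that $\sup_{\mathcal K}|\langle\mathsf N,D\rangle|=o(r^2)$ w.o.p. and $\mathbb E\sup_{\mathcal K}|\langle\mathsf N_0,D\rangle|=o(r^2)$. Then w.o.p. all minimizers of $\Psi$ lie in $\mathcal K$.*

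*Proof.* Let $\phi(u)=\min(u^2,C^2r^2)$. For a large constant $C$, the fourth moment bound gives $\mathbb E\phi(\langle D,H\rangle)\ge\|D\|_F^2$ on $\mathcal K$. The function $\phi$ is $2Cr$-Lipschitz. By symmetrization, contraction and the comparison of Rademacher with Gaussian averages, its empirical mean has expected uniform deviation $o(r^2)$ on $\mathcal K$. By bounded differences, the deviation is $o(r^2)$ w.o.p.

Hence $\Psi\ge r^2/2-o(r^2)>0$ wherever $\|D\|_F^2+Z=r^2$. Since $\Psi$ is convex and $\Psi(0)=0$, it is positive outside $\mathcal K$. □

The following estimate takes the place of alignment.

**Lemma 3.** *Let Assumption 1 hold and let $1\le n\le N$. Fix a subspace $\mathcal V$ of dimension at most $2n$, with projection $\Pi$, and fix $G_0\succeq0$ with range in $\mathcal V$. There is a random $X\prec1$ with $\mathbb EX\le N^{o(1)}$ such that, for all trace-class $G\succeq0$,*

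$$|\langle\mathsf N,M-M(G_0)\rangle|\le\frac{X}{\sqrt N}\Big(n\rho+\rho_0+n^{1-\beta}\sqrt\Gamma+n^{1/2-\beta}\Gamma\Big),$$

*where $\rho^2=\mathcal R(G)$, $\rho_0^2=\mathcal R(G_0)$ and $\Gamma=\operatorname{tr}((I-\Pi)G)$.*

*Proof.* Let $\mathcal E=\operatorname{span}(e_1,\dots,e_n)+\Sigma^{1/2}\mathcal V$, of dimension $p\le3n$, and let $R$ project onto $\mathcal E^\perp$. Diagonalize the compressions of $\Sigma$ to $\mathcal E$ and $\mathcal E^\perp$ in bases $(u_i)$ and $(v_j)$. Interlacing gives $u_i^\top\Sigma u_i\le i^{-\beta}$ and $v_j^\top\Sigma v_j\le(n+j)^{-\beta}$.

Put $\Theta=(R\Sigma R)^{1/2}$ and $U=\Sigma^{1/2}G^{1/2}$. Since $R\Sigma^{1/2}\Pi=0$, polar decomposition gives $RU=\Theta Y$ with $\|Y\|_F^2\le\Gamma$. Lemma 1(c), applied to $(I-R)+n^{\beta/2}\Theta$, gives

$$\|\Theta\mathsf N\Theta\|\prec n^{1/2-\beta}N^{-1/2},\qquad\|(I-R)\mathsf N\Theta\|\prec n^{(1-\beta)/2}N^{-1/2}.\tag{A.1}$$

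We split the entries of $\mathsf N$ in this basis into three groups. The matrix $M(G_0)$ has only $(u,u)$ entries.

*Near entries.* These are the $(u,u)$ entries, and the $(u_i,v_j)$ entries with $j\le n^22^{-\lfloor\log_2i\rfloor}$ together with their transposes. There are $O(n^2\log 2n)$ of them. Write $M-M(G_0)=(M-T^*)+(T^*-M(G_0))$. Cauchy–Schwarz for the first part and Lemma 1(a) for both give a contribution $\prec(n\rho+\rho_0)/\sqrt N$.

*Tail entries.* The $(v,v)$ entries contribute at most $\|\Theta\mathsf N\Theta\|\,\Gamma$.

*Far entries.* Let $F$ hold the remaining $(u_i,v_j)$ entries, and put $\Xi=F\Theta^2F^\top$. Since $T^*\preceq\Sigma$, they and their transposes contribute at most

$$2|\operatorname{tr}(U^\top F\Theta Y)|\le2\sqrt{\Gamma\operatorname{tr}(M\Xi)}\le2\sqrt{\Gamma\operatorname{tr}(\Sigma\Xi)}+2\sqrt{\Gamma\rho\|\Xi\|_F}.$$

We have $\mathbb E\,\Xi_{ii}\le C(n^2/i)^{1-\beta}/N$, so $\operatorname{tr}(\Sigma\Xi)\prec n^{2-2\beta}/N$. The matrix $F\Theta$ is a sum of $O(\log2n)$ rectangular submatrices of $(I-R)\mathsf N\Theta$. Thus (A.1) gives $\|\Xi\|_F\le\sqrt p\,\|F\Theta\|^2\prec n^{3/2-\beta}/N$. The last term is therefore controlled by the geometric mean of $n\rho/\sqrt N$ and $n^{1/2-\beta}\Gamma/\sqrt N$.

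None of the random factors depends on $G$. Their second moments are polynomial in $N$, which gives the bound on $\mathbb EX$. □

## B Weight Decay Analysis

### B.1 Proof of Proposition 1

The population and empirical minimizers exist by weak-$*$ compactness. Write $M_\lambda=M(G_\lambda)$, $\Delta_\lambda=T^*-M_\lambda$ and $A_\lambda=\Sigma^{1/2}\Delta_\lambda\Sigma^{1/2}$. The optimality conditions are

$$A_\lambda\preceq\lambda I,\qquad A_\lambda G_\lambda=\lambda G_\lambda.\tag{B.1}$$

So $\lambda\Sigma^{-1}-\Delta_\lambda$ is positive semidefinite and vanishes on the range of $M_\lambda$. It follows that $T^*-\lambda\Sigma^{-1}=M_\lambda-(\lambda\Sigma^{-1}-\Delta_\lambda)$ is the decomposition into positive and negative parts.

Comparing the objectives at two values of $\lambda$ shows that $\mathcal B$ is nondecreasing. The same argument applies to $\hat{\mathcal L}(\hat G_\lambda)$. If $G_\lambda\ne0$, then $\lambda\le\|A_\lambda\|\le\|\Delta_\lambda\|$. Otherwise $\mathcal B(\lambda)\ge c_0^2$. Next,

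$$\mathcal R(P_nTP_n)\le2\|T^*(I-P_n)\|_F^2\le Cn^{-\beta},\qquad\operatorname{tr}(P_nTP_n)\le n.\tag{B.2}$$

For the upper bound, compare with $P_nTP_n$ at $n=\lceil\lambda^{-1/2}\rceil$ if $\lambda\le1$, and with $G=0$ otherwise. In the aligned model, $\mathcal B(\lambda)\asymp\sum_i\min(i^{-\gamma},\lambda i^\beta)^2$, which has the stated order. □

### B.2 An interpolating network

**Lemma 4.** *W.o.p. there is $G\succeq0$ with $\hat{\mathcal L}(G)=0$, and the least trace of such a $G$ is $\prec N^{\beta/2+1/4}$.*

*Proof.* We first fit the noise. We restore positivity by adding a multiple of the identity, a device familiar from ellipsoid fitting [PTVW23].

Fix a small $\delta>0$, and take a block of $n=\lceil N^{1/2+\delta}\rceil$ coordinates with projection $P$. Let $\xi\in\mathbb R^N$ be independent of these coordinates. Put

$$E=n^{-2}\sum_\ell\xi_\ell PH_\ell P,\qquad D=E+\|E\|P\succeq0.$$

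By Lemma 1(c), $\|E\|\prec\|\xi\|_\infty\sqrt N\,n^{-3/2}$. Second moments give

$$\|PH_\ell P\|_F^2-n^2\prec n^{3/2},\qquad\sum_{l\ne\ell}\xi_l\langle PH_lP,H_\ell\rangle\prec\|\xi\|_\infty n\sqrt N,\qquad\operatorname{tr}(PH_\ell)\prec\sqrt n.$$

Hence $\max_\ell|\langle D,H_\ell\rangle-\xi_\ell|\prec N^{-\delta}\|\xi\|_\infty$.

Start from $\xi=\varepsilon$ and repeat on the residual $\lceil2\beta/\delta\rceil$ times, using consecutive disjoint blocks. The residual falls below $N^{-\beta}$. The total cost $\sum\operatorname{tr}(\Sigma^{-1}D)$ is $\prec\sqrt N\,n^{\beta-1/2}\le CN^{\beta/2+1/4+\beta\delta}$.

Add $P_JTP_J$ with $J=\lceil N^{\beta/2+1/4}\rceil$. By (B.2), the remaining label residual $\xi$ satisfies $s:=\|\xi\|_\infty\prec J^{-\beta/2}+N^{-\beta}$.

To remove it, use the first $9N$ coordinates. The $N\times9N$ matrix with rows $P_{9N}z_\ell$ has squared singular values at least $2N$ w.o.p. So there is $p$ with $\langle p,z_\ell\rangle=\sqrt{\xi_\ell+s}$ for all $\ell$ and $\|p\|^2\le s$. Choose $q$ in the kernel of this matrix with $\|q\|^2=s-\|p\|^2$. Then $\langle pp^\top+qq^\top,H_\ell\rangle=\xi_\ell$, at cost at most $CsN^\beta$. This is $\prec N^{\beta/2+1/4}$ because $2\beta^2-3\beta+2>0$. □

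### B.3 Proof of Theorem 1

Write $\mathcal B=\mathcal B(\lambda)$, $n_0=\lambda^{-1/(2\beta)}$, $v=n_\lambda/\sqrt N$ and $\nu=\frac12\min(\beta-1,1)$. In Steps 1–3 we assume $n_\lambda^2\le N^{1-\delta_0}$.

**Step 1: The objective.** Define $\mathsf N$ using $\Delta=\Delta_\lambda$, and put $D=M-M_\lambda$. By (B.1), the empirical objective minus its value at $G_\lambda$ is

$$\Psi=\|D\|_N^2+Z-\langle\mathsf N,D\rangle,\qquad Z=2\langle\lambda I-A_\lambda,G\rangle=2\langle\lambda\Sigma^{-1}-\Delta_\lambda,D\rangle.$$

Let $\mathcal V$ be spanned by the eigenvectors of $A_\lambda$ with eigenvalue above $\lambda/2$. It contains the range of $G_\lambda$, and $Z\ge\lambda\Gamma$ in the notation of Lemma 3. Since $A_\lambda\preceq\Sigma T\Sigma\preceq\Sigma^2$, we have $\dim\mathcal V\le2n_0$.

Let $K$ be a small fixed power of $N$, and apply Lemma 3 with $n=\lceil Kn_\lambda\rceil$. By definition, $n_\lambda^{-2\beta}\le\lambda$ and $n_\lambda^{1/2-\beta}\le\lambda\sqrt N$. So w.o.p., for all $G\succeq0$,

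$$|\langle\mathsf N,D\rangle|\le K^2v\rho+K\sqrt{\mathcal B/N}+K^{-\nu}(v^2+\lambda\Gamma).\tag{B.3}$$

**Step 2: The upper bound.** Let $r^2=K^6(v^2+v\sqrt{\mathcal B})$. This is at most $1$ if $K$ is a small enough power. On the set $\mathcal K$ of Lemma 2, we have $\rho\le r+\sqrt{\mathcal B}$ and $\lambda\Gamma\le r^2$. The right side of (B.3) is then $o(r^2)$. Lemma 3 gives the same bound in expectation for $\mathsf N_0$. Lemma 2 yields

$$\|M(\hat G_\lambda)-M_\lambda\|_F^2\prec v^2+v\sqrt{\mathcal B},\tag{B.4}$$

which proves the upper bound.

**Step 3: The lower bound.** Let $\theta=N^{-\delta}$ with $\delta$ small, and take $K=\theta^{-12/\nu}$. If $\mathcal B\ge v^2/\theta$, then (B.4) gives $\mathcal R(\hat G_\lambda)\ge\mathcal B/2$ w.o.p.

Assume instead that $\mathcal B<v^2/\theta$, so $\mathcal B=o(1)$. Since $\mathcal B\ge cn_\lambda^{-4\beta}$, this forces $n_\lambda\ge K^3$. By (B.3), every $G$ with $\rho\le K^{-3}v$ satisfies

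$$\Psi\ge-3K^{-\nu}v^2=-3\theta^{12}v^2.$$

We construct a network with $\Psi\le-c\theta^{11}v^2$. Every minimizer then has $\rho>K^{-3}v$, which suffices since $\delta$ is arbitrary.

*Case 1: $n_0\ge\theta^5n_\lambda$.* We overfit the strongest neuron. Since $\mathcal B=o(1)$, a multiple $u$ of the top eigenvector of $M_\lambda$ satisfies $\|u\|\asymp1$ and $uu^\top\preceq M_\lambda$. Let $J=\lfloor n_0^2\rfloor$ and $h=P_J\mathsf Nu$, and take

$$M=M_\lambda-uu^\top+(u+\theta h)(u+\theta h)^\top.$$

Lemma 1(b) gives $\|h\|^2\asymp J/N$. The three terms of $\Psi$ are as follows.

- $\langle\mathsf N,D\rangle=2\theta\|h\|^2+\theta^2h^\top\mathsf Nh$, and $\|P_J\mathsf NP_J\|\prec1$.
- $Z=2\theta^2h^\top(\lambda\Sigma^{-1}-\Delta_\lambda)h\le C\theta^2\|h\|^2$. Here we use that this operator annihilates $u$, and that $\lambda/\sigma_J\le C$.
- Separating the $\ell$-th summand of $h$ gives $\langle h,z_\ell\rangle\prec\sqrt{J/N}+J/N$. Hence $\|D\|_N^2\prec\theta^2J/N$.

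Therefore $\Psi\le-c\theta J/N\le-c'\theta^{11}v^2$ w.o.p.

*Case 2: $n_0<\theta^5n_\lambda$.* We add spurious neurons. In this case $\lambda\sqrt N=n_\lambda^{1/2-\beta}$. Let $n=\lfloor\theta n_\lambda\rfloor$, $E=P_n\mathsf NP_n$ and $D=\theta(E+\|E\|P_n)\succeq0$. By Lemma 1, $\|E\|_F^2\asymp n^2/N$, and both $\|E\|$ and $\operatorname{tr}E$ are $\prec\sqrt{n/N}$. So $\langle\mathsf N,D\rangle\asymp\theta n^2/N$. The other terms are smaller by a power of $\theta$.

- Separating the $\ell$-th summand gives $\langle D,H_\ell\rangle\prec\theta n/\sqrt N$. Hence $\|D\|_N^2\prec\theta\cdot\theta n^2/N$.
- $\lambda\operatorname{tr}(\Sigma^{-1}D)\le C\lambda n^{\beta+1}\|D\|\prec\theta^{\beta-1/2}\cdot\theta n^2/N$.
- Since $\Delta_\lambda\succeq-M_\lambda$, it has at most $2n_0$ negative eigenvalues. Hence $-\langle\Delta_\lambda,D\rangle\le\|D\|\sqrt{2n_0\mathcal B}\prec\theta^{1/2}\cdot\theta n^2/N$.

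Therefore $\Psi\le-c\theta^3v^2$ w.o.p.

**Step 4: Very small $\lambda$.** Again let $\theta=N^{-\delta}$ with $\delta$ small, and put $\lambda_1=\theta^{1/2-\beta}N^{-\beta/2-1/4}$. At $\lambda_1$ we have $n_0\le N^{3/8}$ and $v=\theta$. Steps 1–3 cover $\lambda\ge\lambda_1$. It remains to show $\mathcal R(\hat G_\lambda)\ge N^{-C\delta}$ for $\lambda<\lambda_1$, with $C$ independent of $\delta$.

We use Step 1 at $\lambda_1$. By Proposition 1, $\mathcal B(\lambda_1)+2\lambda_1\operatorname{tr}G_{\lambda_1}\le CN^{-1/4}$. Case 2 applies, and with monotonicity it gives

$$\hat{\mathcal L}(\hat G_\lambda)\le\hat{\mathcal L}(\hat G_{\lambda_1})\le\hat{\mathcal L}(G_{\lambda_1})-c\theta^5.$$

The trace of a minimizer is at most that of any interpolator. So Lemma 4 gives $\lambda_1\operatorname{tr}\hat G_\lambda\le\theta^{-\beta}$ w.o.p. Suppose $\rho^2=\mathcal R(\hat G_\lambda)\le1$, and use (B.3) with $K=\theta^{-(\beta+6)/\nu}$:

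$$c\theta^5\le\langle\mathsf N,D\rangle+2\langle\Delta_{\lambda_1},D\rangle\le K^2\rho+2\theta^6+CN^{-1/8}.$$

Hence $\rho\ge c\theta^5/(2K^2)$, as required. □

### B.4 Proof of Corollary 1

Let $s=(2\gamma-1)/(\gamma+\beta)$. The function $\lambda^s+\lambda^{-1/\beta}/N$ has minimum of order $N^{-\beta s/(\beta s+1)}=N^{-e_{\rm wd}}$. This order is attained at $\lambda=N^{-\beta/(\beta s+1)}$. Since $s\ge1-1/(2\beta)$, this $\lambda$ satisfies $n_\lambda=\lambda^{-1/(2\beta)}$. Apply Theorem 1. □

## C SGD Analysis

Let $\Lambda=\log N$ and $K=\Lambda^{C_1}$, where $C_1$ is a large absolute constant. In this appendix, $\tilde O$ hides powers of $\Lambda$ that do not depend on $C_1$. Write $t_s=\sum_{j<s}\eta_j$, $t=t_N$ and $Q=\sum_s\eta_s^2$. We consider instances supported on $k+1$ coordinates:

$$\Sigma=\operatorname{diag}(1,\sigma I_k),\qquad T^*=\operatorname{diag}(1,\tau I_k),$$

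$$0\le\tau\le\sigma,\qquad k\ge K,\qquad k\sigma\le1/K,\qquad k\bar\eta\le1/K,\qquad m\ge4k.\tag{C.1}$$

### C.1 Block matrix analysis

Let $w^\top$ be the first row of $W$. Write the other rows as $W_2=bw^\top+V$ with $Vw=0$, and define

$$g=\|w\|^2,\qquad S=VV^\top,\qquad h=\sigma\|b\|^2,\qquad\mu=\operatorname{tr}M_{22},\qquad\Delta=T^*-M.$$

Then $G_{22}=S+gbb^\top$, $\Delta_{21}=-\sqrt\sigma\,gb$ and $gh\le\mu$.

Consider one step with input $(x_1,x_2)$, rate $\eta$ and residual $r$. Primes denote updated quantities. Put

$$\theta=\eta r,\qquad u=x_1+b^\top x_2,\qquad\zeta=x_2-x_1b,\qquad\vartheta=\frac{\theta}{1+\theta x_1u},\qquad F=I+\vartheta\,\zeta x_2^\top.$$

Since $W^\top x=uw+V^\top x_2$, direct substitution gives

$$w'=(1+\theta x_1u)(w+\vartheta x_1V^\top x_2),\qquad W_2'=\frac{b+\theta ux_2}{1+\theta x_1u}\,w'^\top+FV.$$

Projecting orthogonally to $w'$ yields

$$\big(1+\vartheta^2x_1^2\,x_2^\top Sx_2/g\big)^{-1}FSF^\top\preceq S'\preceq FSF^\top.\tag{C.2}$$

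Call the step *good* if the following hold both for $x_2$ and for $-x_2$:

$$|x_1|\le\Lambda,\quad|r|\le\Lambda^2,\quad\|x_2\|^2\le2k\sigma,\quad|b^\top x_2|\le\Lambda\sqrt h,\quad x_2^\top G_{22}x_2\le\Lambda^2\mu.$$

While $\|\Delta\|_F\le C$, each step is good w.o.p. Below, $\mathbb E_s$ denotes conditional expectation restricted to a good step. For the polynomials we integrate, this restriction causes errors smaller than every power of $N$ times their $L^2$ norms. Their total over $N$ steps is negligible, and we omit them. All processes are stopped at the first bad step or violation of the stated bounds. First moments follow from $\mathbb E[r\,zz^\top]=2\Delta$.

**Lemma 5.** *Assume (C.1). Let $s_0$ be the first time that $g\ge1-\frac1{2\Lambda}$, or $N$ if there is none. W.o.p., $t_{s_0}\le C\Lambda\log(4/\epsilon)$, and at time $s_0$,*

$$c\,\epsilon^{1+1/\Lambda}I\preceq S\preceq C\epsilon^{1-1/\Lambda}I,\qquad\operatorname{tr}G_{22}\le Ck.$$

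*Moreover, w.o.p. $|g-1|\le\Lambda^{-1}$ and $\mu\le\Lambda^{-2}$ for $s_0\le s<N$.*

*Proof.* Standard Wishart bounds give, w.o.p., $g_0=\epsilon(1+\tilde O(m^{-1/2}))$, $S_0\asymp\epsilon I$ and $\|W_2\|^2\le C\epsilon$ at time $0$.

Suppose $g\le2$ and $\mu\le2g\Lambda^{-2}$. On a good step, the increment of $\log g$ is $\tilde O(\eta)$. Its mean is $4\eta(1-g-gh)+\tilde O(\eta^2)$. Azuma's inequality and a union bound show that, on all intervals where these bounds hold,

$$\log\frac{g_{j}}{g_i}=4\sum_{i\le s<j}\eta_s(1-g_s)+O\big(\Lambda^{-2}(1+t_j-t_i)\big).\tag{C.3}$$

*Before $s_0$.* Assume inductively that $\|W_2\|^2\le C'g$, which implies $\mu\le g\Lambda^{-2}$. By (C.3), $g_j\ge\frac12g_ie^{(t_j-t_i)/\Lambda}$. This bounds $t_{s_0}$ and gives $\sum_{s<j}\eta_s\sqrt{g_s}\le C\Lambda\sqrt{g_j}$. Each step moves $W_2$ by $\tilde O(\eta\sqrt{k\sigma g})$ in norm. Thus at time $j$,

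$$\|W_2\|\le C\sqrt\epsilon+\tilde O(K^{-1/2})\sqrt{g_j},$$

which closes the induction. In particular, $\|b\|\le C$ and $\|S\|\le Cg$. So $F$ and the scalar in (C.2) are within $\eta\Lambda^{-3}$ of $I$ and $1$. Multiplying over the steps gives the bounds on $S$.

*After $s_0$.* When $|g-1|\ge\frac1{2\Lambda}$, the drift in (C.3) points toward $1$ and dominates the error per unit time. So $|g-1|$ cannot reach $\Lambda^{-1}$.

While the claimed bounds hold, $\|\Delta\|_F=O(\Lambda^{-1})$, so $r=\varepsilon+o(1)$ in every $L^p$. The increment of $\operatorname{tr}G_{22}$ is

$$X_2=2\theta\,x_2^\top(Gx)_2+\theta^2\|x_2\|^2\,x^\top Gx.$$

On a good step $X_2=\tilde O(\eta\sqrt h+\eta\mu+\eta^2k\sigma)$, and

$$\mathbb E_sX_2=4\eta\big(\tau\mu-\|M_{22}\|_F^2-g^2h\big)+(1+o(1))\,\eta^2k\sigma.\tag{C.4}$$

Since $\|M_{22}\|_F^2\ge\mu^2/k$, this mean is at most $-\eta/(2k\Lambda^4)$ when $\mu\ge\frac12\Lambda^{-2}$. During an excursion above that level with total step size $t'$, Azuma's inequality bounds the increase of $\operatorname{tr}G_{22}$ by

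$$\tilde O(\sqrt{\bar\eta t'})-t'/(2k\Lambda^4)\le\tilde O(k\bar\eta)\le1.$$

As $\mu=\sigma\operatorname{tr}G_{22}$ and $\sigma\le K^{-2}$, it cannot reach $\Lambda^{-2}$. □

### C.2 Noise suppresses weak features

**Lemma 6.** *Assume (C.1). With probability $1-o(1)$, at least $k/10$ eigenvalues of $S_N$ are at most*

$$C\epsilon^{1-2/\Lambda}\exp\big(8\sigma\tau t-\sigma Q/4\big).\tag{C.5}$$

*Proof.* Condition on the history up to $s_0$, and let $\Phi_s=F_{s-1}\cdots F_{s_0}$. By (C.2), $S_N\preceq\Phi_NS_{s_0}\Phi_N^\top$.

Fix $p=\lceil0.9k\rceil$ column indices. Let $\mathcal D$ be the Gram determinant of these columns of $\Phi_s$, and let $P$ project onto their span. The rank-one update gives

$$\frac{\mathcal D'}{\mathcal D}=(1+\vartheta x_2^\top P\zeta)^2+\vartheta^2\|Px_2\|^2\|(I-P)\zeta\|^2\le1+X_1,$$

where $X_1=2\vartheta x_2^\top P\zeta+\vartheta^2\|x_2\|^2\|\zeta\|^2$.

We measure errors against $\mathcal E=\eta^2k\sigma+\eta h+\eta\|M_{22}\|_F^2$. On a good step, $\|x_2\|^2\|\zeta\|^2=\tilde O(k^2\sigma^2+kh)$. Also $\mu^2\le k\|M_{22}\|_F^2$. By (C.1), the second term of $X_1$ and the squares $X_1^2$ and $X_2^2$ are all $o(\mathcal E)$.

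For the first term of $X_1$, write $\vartheta=\theta+\chi$, with $\chi=-\theta^2x_1u/(1+\theta x_1u)$. Then

$$\mathbb E_s[2\theta x_2^\top P\zeta]=4\eta\sigma\operatorname{tr}(P\Delta_{22})+4\eta\sigma g\|Pb\|^2\le4\eta k\sigma\tau+4\eta gh,$$

$$\mathbb E_s\big[2\chi\|Px_2\|^2\big]=-(2+o(1))\,\eta^2p\sigma.$$

The remaining piece is $-2\chi x_1x_2^\top Pb$. Replacing $x_2$ by $-x_2$ changes $r$ and $u$ by $\tilde O(\sqrt h)$, so it changes $\chi$ by $\tilde O(\eta^2\sqrt h)$. It also reverses the sign of $x_2^\top Pb$. The mean of this piece is therefore $\tilde O(\eta^2h)=o(\mathcal E)$.

Now use (C.4), $2\tau\mu\le k\tau^2+\|M_{22}\|_F^2$ and $\tau\le\sigma$:

$$\begin{aligned}\mathbb E_s\big[(1+X_1)e^{3X_2/2}\big]&\le1+7\eta k\sigma\tau-0.3\,\eta^2k\sigma-2\eta h-3\eta\|M_{22}\|_F^2+o(\mathcal E)\\&\le\exp\big(7\eta k\sigma\tau-\eta^2k\sigma/4\big).\end{aligned}$$

This bounds the expected growth of $\mathcal D\exp(\frac32\operatorname{tr}G_{22})$, which starts below $e^{Ck}$.

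By Cauchy–Binet, the sum of $\mathcal D$ over the at most $2^k$ choices of columns is at least $s_p(\Phi)^{2p}$, where $s_p$ is the $p$-th singular value. Markov's inequality gives, with probability $1-o(1)$,

$$s_p(\Phi_N)^2\le C\exp\Big(8\sigma\tau t-\frac\sigma4\sum_{s\ge s_0}\eta_s^2\Big).$$

Finally, Lemma 5 bounds $S_{s_0}$ and gives $\sigma\sum_{s<s_0}\eta_s^2\le\Lambda^{-2}\log(4/\epsilon)$. □

### C.3 Large initializations persist

**Lemma 7.** *Assume (C.1), $\tau=0$, $\epsilon\ge1/N$ and $\sigma Q\le\Lambda^2/K$. With probability at least $2/3$,*

$$\mathcal R(G_N)\ge ck\sigma^2(\epsilon^{-1}+\sigma^2t)^{-2}.$$

*Proof.* After $s_0$, (C.4) gives $\mathbb E_sX_2\le2\eta^2k\sigma$. By the maximal inequality for supermartingales, $\operatorname{tr}G_{22}$ stays below $\Lambda k$ with probability $1-o(1)$. We also stop when this fails. Before stopping, $\eta h\le\sigma$.

Let $Y=\operatorname{tr}S^{-1}=\operatorname{tr}(G^{-1})_{22}$ and $j=\sigma b^\top S^{-1}b$. Put $\tilde\theta=\theta/(1+\theta\|x\|^2)$. Since $(I+\theta xx^\top)^{-1}=I-\tilde\theta xx^\top$,

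$$Y'-Y=-2\tilde\theta\,x_2^\top S^{-1}\zeta+\tilde\theta^2\|x_2\|^2\big(x_1^2/g+\zeta^\top S^{-1}\zeta\big).$$

With $\theta$ in place of $\tilde\theta$, the first term has mean $4\eta\big(k\sigma^2-(1-\sigma)gj\big)$. For the correction from $\tilde\theta-\theta$, use the same sign reversal as in Lemma 6 and $\sigma\|S^{-1}b\|^2\le Yj$. The correction is at most

$$\tilde O\big(\eta^2\sigma Y+\eta^2\sqrt{hYj}\big)\le\eta j+\tilde O(\eta^2\sigma Y).$$

The second term has mean $\tilde O(\eta^2(k\sigma+\sigma Y+kj))$. The terms in $j$ have a negative sum, so

$$\mathbb E_sY'\le\big(1+\tilde O(\eta^2\sigma)\big)Y+4\eta k\sigma^2+\tilde O(\eta^2k\sigma).$$

At $s_0$ we have $Y\le Ck/\epsilon$. Iterating and applying Markov's inequality gives $Y_N\le Ck(\epsilon^{-1}+\sigma^2t)$ with probability at least $2/3$. Conclude with

$$\mathcal R\ge\|M_{22}\|_F^2\ge\sigma^2(\operatorname{tr}S)^2/k\ge\sigma^2k^3/Y^2.\qquad\square$$

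### C.4 Proof of Theorem 2

For a block size $k$, take $\sigma=(2k)^{-\beta}$ and $\tau=(2k)^{-\gamma}$. This instance lies in $\mathcal C(\alpha,\beta)$. Let $k_*=\lceil N^{1/(2\gamma+\beta)}\rceil$. We need risk at least $k_*^{1-2\gamma}$, up to logarithms.

If $m<4k_*$, take $k=8k_*$. The rank constraint gives $\mathcal R\ge4k_*\tau^2$. So assume $m\ge4k_*$.

Call an instance *collapsed* if (C.5) is at most $\tau/(2\sigma)$. Then, with probability $1-o(1)$, $M_{22}=\sigma(S+gbb^\top)$ has at least $k/10-1$ eigenvalues at most $\tau/2$. This gives $\mathcal R\ge ck^{1-2\gamma}$.

*Case 1: $k_*\bar\eta>1/K$.* For $C_0$ large, Condition 2 must hold. Take $k=\lfloor1/(K\bar\eta)\rfloor<k_*$. For $C_0$ large we have $k\ge K$ and $k^{1-\beta}\le K^{-2}$, so (C.1) holds. By Cauchy–Schwarz and $\gamma>1$,

$$Q\ge\frac{t^2}N\ge\frac{t\bar\eta}{\Lambda^2}\ge64\tau t,\qquad\sigma Q\ge\frac{cNk_*^{-\beta-2}}{K^2\Lambda^4}\ge\Lambda^2.$$

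So (C.5) is at most $Ce^{-\Lambda^2/8}$, and the instance is collapsed.

*Case 2: $k_*\bar\eta\le1/K$.* Take $k=k_*$. Then (C.1) holds and $N\sigma\tau^2\le1$. Hence $\sigma\tau t\le\sqrt{\sigma Q}$, and (C.5) is at most $C\epsilon^{1-2/\Lambda}e^{-\sigma Q/8}$. The instance is collapsed if $\sigma Q\ge\Lambda^2$ or $\epsilon\le\tau/(\sigma\Lambda)$.

Otherwise $t\le\Lambda/(\sigma\tau)$ and $\epsilon^{-1}\le\Lambda\sigma/\tau\le N$. Use instead the instance with block variance $\sigma/K$ and zero teacher on the block, which also lies in $\mathcal C(\alpha,\beta)$. Lemma 7 gives $\mathcal R\ge ck\tau^2/(K\Lambda)^2$. □

## D Lazy Regime Analysis

### D.1 Proof of Proposition 2

The population ridge solution $G^\circ$ has $M(G^\circ)_{ij}=\frac{\sigma_i\sigma_j}{\sigma_i\sigma_j+\kappa}T^*_{ij}$, and its risk is $\mathcal B_{\rm lazy}(\kappa)$. Around $G^\circ$, the objective has the form in Lemma 2, with $Z=\kappa\|G-G^\circ\|_F^2$. On $\mathcal K$, Cauchy–Schwarz gives

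$$\langle\mathsf N,D\rangle^2\le r^2\sum_{i,j}\frac{\sigma_i\sigma_j}{\sigma_i\sigma_j+\kappa}\mathsf N_{ij}^2.$$

The sum has mean at most $C\kappa^{-1/\beta}\log(2/\kappa)/N$, and likewise for $\mathsf N_0$. Apply Lemma 2 with $r^2=N^\delta\kappa^{-1/\beta}/N$. □

### D.2 Proof of Theorem 3

**Part 1.** By Proposition 1, $s\le2$. Let $a,b,\mu$ range over $\{1,\frac12,\frac14,\dots\}$. Let $Q_a$ and $E_\mu$ be the spectral projections of $\Sigma$ on $(a/2,a]$ and of $T^*$ on $(\mu/2,\mu]$.

Let $\Pi$ project onto the range of $M_\lambda$. By (B.1), $\lambda\Pi=\Sigma\Delta_\lambda\Pi$, so $\|Q_b\Pi\|_F\le b\sqrt{\mathcal B(\lambda)}/\lambda$. Also $T^*=\Pi T^*+(I-\Pi)\Delta_\lambda$. Taking $\lambda=\mu b$ gives

$$\|Q_bT^*E_\mu\|_F\le\mu\|Q_b\Pi\|_F+\|\Delta_\lambda\|_F\le2\sqrt{\mathcal B(\mu b)}\le C(\mu b)^{s/2}.\tag{D.1}$$

We claim that $\|Q_aE_\mu\|\le C(a/\mu)^{s/2}$ for $\mu\ge a$.

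- If $s\le1$, use $\frac\mu2E_\mu\preceq T^*\preceq\Sigma$, which gives $\|Q_aE_\mu\|^2\le2a/\mu$.
- If $s\ge1$, then (D.1) gives $\|Q_aE_\mu\|\le\frac2\mu\|Q_aT^*E_\mu\|_F\le C\mu^{s-1}(a/\mu)^{s/2}$.

For $\mu<a$ we use $\|Q_aE_\mu\|\le1$. Summing over $\mu$,

$$\|Q_aT^*Q_b\|_F\le\sum_\mu\|Q_aE_\mu\|\,\|E_\mu T^*Q_b\|_F\le C(ab)^{s/2}\log(2/a).$$

Grouping the pairs with $ab=2^{-j}$ gives

$$\mathcal B_{\rm lazy}(\kappa)\le C\sum_{j\ge0}(j+1)^32^{-js}\min(1,2^j\kappa)^2\le C\kappa^s\log^4(2/\kappa).$$

**Part 2.** By Theorem 1, $\mathcal B(\lambda_N)+\lambda_N^{-1/\beta}/N\le N^{-e'}$ for large $N$. Hence $\lambda_N\to0$, $e'<1$ and $\lambda_N\ge\kappa_N:=N^{-\beta(1-e')}$. By monotonicity, $\mathcal B(\kappa_N)\le\kappa_N^s$ with $s=e'/(\beta(1-e'))$. Since $\kappa_{N+1}/\kappa_N\to1$, we get $\mathcal B(\lambda)\le C_1\lambda^s$ on $(0,1]$ for some $C_1$. Apply Part 1 and Proposition 2 at $\kappa_N$. □

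### D.3 Proof of Theorem 4

**Upper bound.** In a common eigenbasis,

$$\mathcal B_{\rm lazy}(\kappa)\le\sum_i\sigma_i^{2\gamma/\beta}\min(1,\kappa^2\sigma_i^{-4}).$$

Let $k=\kappa^{-1/(2\beta)}$. The terms with $i>k$ sum to $O(k^{1-2\gamma})$. Each other term is at most $k^{-2\gamma}$ if $\gamma\le2\beta$, and at most $\kappa^2i^{4\beta-2\gamma}$ otherwise. Thus $\mathcal B_{\rm lazy}(\kappa)\le C\kappa^s\log(2/\kappa)$ with $s=\min\{\frac{2\gamma-1}{2\beta},2\}$. Take $\kappa=N^{-\beta/(\beta s+1)}$ in Proposition 2.

**Lower bound.** Let $\sigma_i=(2k)^{-\beta}$ for $k<i\le2k$, and $\sigma_i=i^{-\beta}$ otherwise. At least half of all symmetric $k\times k$ sign matrices have norm at most $C_2\sqrt k$, for an absolute constant $C_2$. By Hoeffding's inequality and greedy selection, these contain $e^{ck^2}$ matrices $\Omega$ at pairwise Frobenius distance at least $ck$.

Place each $\Omega$ on the flat block, and set

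$$T_\Omega=\tfrac12\Sigma^{\alpha/\beta}\Big(I+\frac{\Omega}{2C_2\sqrt k}\Big).$$

These are aligned power-law instances, and $\|T^*_\Omega-T^*_{\Omega'}\|_F^2\asymp k^{1-2\gamma}$ for $\Omega\ne\Omega'$. The Kullback–Leibler divergence between the laws of two datasets is $N\|T^*_\Omega-T^*_{\Omega'}\|_F^2$. For $k=\lceil CN^{1/(2\gamma+1)}\rceil$ with $C$ large, this is a small multiple of $k^2$. Fano's inequality gives the claim. □
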